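# Curve Synchronization under Non-vanishing Amplitude Variation of Finite Rank

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Known convergence rates for the nonparametric registration of smooth curves require amplitude variation that has rank one or that vanishes as the sample grows. We treat amplitude variation of fixed size and of any finite rank $r$. We assume a smooth mean and basis, two nondegeneracy conditions on the basis, and scores with an everywhere positive density and four moments. The warping functions are independent of the amplitude and have $\alpha\ge2$ bounded derivatives, slopes bounded below and average identity. There are $n$ curves, each measured with Gaussian noise at $m$ equispaced times. Requiring truncated averages of pairwise warping functions to be self-consistent at all thresholds leads to estimators of the amplitude mean and covariance with error $O_p(n^{-1/2})+o_p(m^{-\alpha/(2\alpha+3)})$. If a curve is determined by its successive extreme values in a nondegenerate way, its warping function is recovered in the supremum norm at the rate $n^{-1/2}+m^{-\alpha/(2\alpha+3)}$. This rate is minimax for curves with an interior extremum, whatever the rank. For almost every model and curve, recovery is possible if the curve has more than $r$ extreme values, endpoints included, and impossible if it has fewer than $r$. The estimators minimize a nonconvex criterion, and their computation is not addressed.

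*Some key words:* Curve registration; Functional principal components; Minimax rate; Pairwise synchronization; Phase variation; Time warping.

## 1. INTRODUCTION

Curves in a sample usually differ both in the size of their features and in the times at which these occur. Registration aims to separate the two kinds of variation (Marron et al., 2015). Established approaches include landmark alignment (Kneip & Gasser, 1992), Procrustes iteration (Ramsay & Li, 1998), self-modelling warping (Gervini & Gasser, 2004) and elastic alignment (Srivastava et al., 2011). Tang & Müller (2008) align every curve with every other and average the resulting warping functions. For amplitude curves $\mu+\delta Z_i$ and linear spline warping, their error bound contains a term of order $\delta$, so it gives consistency only if $\delta\to0$.

This restriction has proved hard to remove. Chakraborty & Panaretos (2021) obtain rates for amplitude variation of rank one. They show by counterexamples that, without further assumptions, rank two is already unidentifiable, and beyond rank one they bound an asymptotic bias. Kneip & Ramsay (2008) and Wagner & Kneip (2019) register curves to a linear space of low dimension, which the latter relate to the number of local extrema, but such a registration need not be unique. Other results concern random shifts of one template (Bigot & Gendre, 2013), or one amplitude factor for each component of a multivariate curve (Carroll & Müller, 2023), or they take the registration error as given (Wu et al., 2026). We know of no convergence rate for smooth curves with nonparametric warping and a fixed amplitude model of rank above one.

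Here we obtain such rates for every finite rank, under the assumptions of §§2.1–2.2. The starting point is a device that Tang & Müller (2008) introduced for robustness: they average only over partners that are close to the reference curve after alignment. We show that these truncated averages, taken at all thresholds together, contain the information that the untruncated average lacks. They yield the amplitude mean and covariance at the root-$n$ rate when sampling is dense enough, even if most individual curves cannot be registered. They also yield the minimax rate for the warping function of a regular curve with an interior extremum. There is no conflict with the counterexamples just mentioned, in which the scores are confined to a proper subset of their space or depend on the warping.

## 2. MODELS AND METHODS

### 2.1. Time-warped functional data

Functions are defined on $[0,1]$, and $\iota$ is the identity. We write $\|f\|$ for the supremum norm. If $f^{(k-1)}$ is Lipschitz, $\|f\|_k$ is the largest of the essential suprema of $|f|,\dots,|f^{(k)}|$. The data are

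$$y_{ij}=Y_i(j/m)+\epsilon_{ij},\qquad Y_i=X_i\circ h_i^{-1},\qquad X_i=\mu+\sum_{l=1}^r\xi_{il}\phi_l,\tag{1}$$

for $i=1,\dots,n$ and $j=1,\dots,m$, where the pairs $(\xi_i,h_i)$ are independent and identically distributed. Put $\Phi=(\mu,\phi_1,\dots,\phi_r)$, $V=\operatorname{span}(\phi_1,\dots,\phi_r)$ and $A=\mu+V$, and let $\Phi(\xi)\in A$ be the curve with scores $\xi$. Throughout we fix integers $r\ge1$, $\alpha\ge2$ and $\beta\ge\max(r,\alpha+3)$, constants $L>1$ and $\sigma>0$, and a positive continuous function $p_0$ on $\mathbb R^r$.

*Assumption 1.* The vector $\Phi$ belongs to the set $\mathcal F$ defined by

$$\|\mu\|_\beta\le L,\quad \|\phi_l\|_\beta\le L,\quad \big|\det\{\phi_l^{(j-1)}(0)\}_{j,l=1}^r\big|\ge1/L,\quad \min_t\sum_l\phi_l'(t)^2\ge1/L.$$

*Assumption 2.* The scores have mean zero, identity covariance matrix, $E|\xi_i|^4\le L$, and a density bounded below by $p_0$.

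The last two conditions of Assumption 1 say that the first $r$ Taylor coefficients of $X_i$ at zero are not collinear, and that $X_i$ has no critical point at a nonrandom time. For $r\ge2$ they hold, with some $L$, for an open dense set of smooth bases. Gaussian scores satisfy Assumption 2 for suitable $L$ and $p_0$, and we suppose that these are chosen so that some score distribution does. The covariance function of $X_i$ is $G=\sum_l\phi_l\otimes\phi_l$.

### 2.2. Modelling warping functions

Let $\mathcal W$ be the set of increasing bijections $h$ of $[0,1]$ with $\|h\|_\alpha\le L$ and $h'\ge1/L$.

*Assumption 3.* The function $h_i$ takes values in $\mathcal W$, is independent of $\xi_i$ and satisfies $E(h_i)=\iota$.

*Assumption 4.* The errors are independent $N(0,\sigma^2)$ variables, independent of all $(\xi_i,h_i)$.

The distributions of the scores and of the warping functions are otherwise unknown. The sets $\mathcal F$ and $\mathcal W$ are compact in the norms $\|\cdot\|_{\beta-1}$ and $\|\cdot\|_1$, respectively, and carry these topologies. All limits are taken as $\min(n,m)\to\infty$.

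### 2.3. Pairwise and global warping

The distance between two curves after pairwise synchronization is measured by the Fréchet distance

$$d(f,\tilde f)=\inf_e\|f\circ e-\tilde f\|,$$

where $e$ ranges over all increasing homeomorphisms of $[0,1]$. This is a pseudometric, and $d(Y_i,Y_k)=d(X_i,X_k)$. Weights $\omega_{ik}$ computed from it are therefore independent of the warping functions.

The pairwise warping functions are $g_{ik}=h_i\circ h_k^{-1}$. The truncated averaging identity of Tang & Müller (2008),

$$h_k^{-1}=\sum_i\omega_{ik}\,g_{ik}\Big/\sum_i\omega_{ik},$$

is equivalent to $\sum_i\omega_{ik}(h_i-\iota)=0$. The true warping functions satisfy the latter equation in expectation, for every $k$ and every threshold. When $X_i\ne X_k$, aligning $Y_i$ with $Y_k$ need not produce $g_{ik}$. We therefore use the identity as an estimating equation, in conjunction with the requirement that the aligned curves lie near a common space $A$.

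### 2.4. Estimation

Let $\hat Y_i$ be the local polynomial fit of degree $\alpha$ with bandwidth $(\log m/m)^{1/(2\alpha+1)}$. The kernel is infinitely differentiable, positive on $(-1,1)$ and zero elsewhere. The standard supremum norm bound (Tsybakov, 2009, §1.6), with $\|Y_i\|_\alpha\le C(1+|\xi_i|)$, gives

$$E\|\hat Y_i-Y_i\|^2\le C\eta^2,\qquad\eta=(\log m/m)^{\alpha/(2\alpha+1)}.\tag{2}$$

Put $\omega_{ik}(D)=\max\{D-d(\hat Y_i,\hat Y_k),0\}$ and $S=\mu\otimes\mu+G$. For a bivariate function $S$, write $(S\circ g)(s,t)=S\{g(s),g(t)\}$. Define

$$\Psi(h,\Phi)=\Big(h-\iota,\ \ \mu\circ h^{-1}-\frac1n\sum_j\hat Y_j,\ \ S\circ h^{-1}-\frac1n\sum_j\hat Y_j\otimes\hat Y_j\Big).$$

Its size is measured by the norm $|\cdot|_*$ of the Hilbert space $H^2[0,1]\times L^2[0,1]\times L^2([0,1]^2)$, where $H^2$ is the Sobolev space of order two. The first component expresses the identity of §2.3. The other two express that the first two moments of the data are unchanged if all curves are given warping functions drawn from the neighbours of curve $k$. The criterion is

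$$Q(\Phi,h_1,\dots,h_n)=\Big(\frac1n\sum_i\min_{x\in A}\|\hat Y_i\circ h_i-x\|\Big)^{1-1/\beta}+\frac1n\sum_k\int_0^1\Big|\frac1n\sum_i\omega_{ik}(D)\Psi(h_i,\Phi)\Big|_*dD.\tag{3}$$

The first term follows Kneip & Ramsay (2008). Integrating a conditional moment restriction over a family of weights is an idea of Bierens (1982); see also Domínguez & Lobato (2004).

As $Q$ is lower semicontinuous on the compact set $\mathcal F\times\mathcal W^n$, it has a measurable minimizer $(\hat\Phi,\hat h_1,\dots,\hat h_n)$. Let $\hat A$ and $\hat G$ correspond to $\hat\Phi$. Since the basis is determined only up to an orthogonal matrix $R$, we use the loss

$$\ell(\hat\Phi,\Phi)=\|\hat\mu-\mu\|_1+\min_R\max_l\|\hat\phi_l-(R\phi)_l\|_1 .$$

**Theorem 1.** *Uniformly over all models satisfying Assumptions 1–4,*

$$\ell(\hat\Phi,\Phi)+\|\hat G-G\|=O_p(n^{-1/2}+\eta^{1-1/\beta}).$$

Because $\beta>\alpha+3/2$, we have $\eta^{1-1/\beta}=o(m^{-\alpha/(2\alpha+3)})$. The rate is thus $n^{-1/2}$ whenever $m\ge n^{1+3/(2\alpha)}$. The rank need not be known, and the finite-rank model need not be exact.

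**Corollary 1.** *Let Assumptions 1–4 hold.*

*(a) Let $\hat r$ be the smallest rank in $\{1,\dots,\beta\}$ for which the minimum of (3) is at most $(n^{-1/2}+\eta^{1-1/\beta})^{1/2}$, or $\beta$ if there is none. Then $\operatorname{pr}(\hat r=r)\to1$.*

*(b) If terms $\delta Z_i$ of any rank are added to the $X_i$, where $Z_i$ is continuous, $E\|Z_i\|^2\le1$ and $\delta\to0$, then Theorem 1 holds with $\eta+\delta$ in place of $\eta$.*

### 2.5. Individual warping functions

Call a twice continuously differentiable function $x$ *nondegenerate* if $x'(0)x'(1)\ne0$ and $x''\ne0$ at every zero of $x'$. Its *landmarks* $0=s_0<\dots<s_{N-1}=1$ are these zeros and the two endpoints, and $N=N(x)$ is their number. A nondegenerate $x\in A$ is *regular* if

(R1) no other $f\in A$ has $d(f,x)=0$, and

(R2) no nonzero element of $V$ vanishes at all landmarks of $x$.

Condition (R1) says that the successive extreme values determine $x$ within $A$, and (R2) is its infinitesimal version. Every model has an open set of regular curves, by Lemma A2.

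Let the index 0 refer to the curve to be synchronized, observed as in (1) with fixed $\xi_0$ and $h_0\in\mathcal W$. It may be a member of the sample that has been set aside. Let $(\tilde X,\tilde h)$ minimize $\|\hat Y_0\circ\tilde h-\tilde X\|$ over $\hat A\times\mathcal W$. Let $\check Y_0$ be the local polynomial fit with the larger bandwidth $m^{-1/(2\alpha+3)}$. For nondegenerate $f$ with landmarks $s_j$, put

$$\Lambda_f(t)=j+\frac{f(t)-f(s_j)}{f(s_{j+1})-f(s_j)}\qquad(s_j\le t\le s_{j+1}).$$

Then $h_0=\Lambda_{Y_0}^{-1}\circ\Lambda_{X_0}$, in the manner of the landmark and local variation methods. We set

$$\hat h_0=\Lambda_{\check Y_0}^{-1}\circ\Lambda_{\tilde X}$$

if both curves are nondegenerate and have equally many landmarks, and $\hat h_0=\iota$ otherwise.

**Theorem 2.** *Let $\gamma=n^{-1/2}+m^{-\alpha/(2\alpha+3)}$. The pairs $(\Phi,\xi)\in\mathcal F\times\mathbb R^r$ with $\Phi(\xi)$ regular form an open set. Let $\mathcal K$ be a compact subset of it.*

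*(a) Uniformly over Assumptions 1–4, $(\Phi,\xi_0)\in\mathcal K$ and $h_0\in\mathcal W$,*

$$\|\hat h_0-h_0\|+\|\tilde X-X_0\|_1=O_p(\gamma).$$

*(b) Suppose that $\mathcal K$ contains a neighbourhood of a pair for which the inequalities in Assumption 1 are strict and $\Phi(\xi)$ has an interior landmark. Then there is a $c>0$ such that, for large $n$ and $m$, every estimator $h^*$ satisfies*

$$\sup\operatorname{pr}(\|h^*-h_0\|\ge c\gamma)\ge c,$$

*the supremum being over the same set as in (a).*

The term in $m$ is needed even if $X_0$ is known. It is the classical rate for locating the peak of a function with $\alpha+1$ derivatives (Müller, 1985), and equals $m^{-2/7}$ for $\alpha=2$. The term $n^{-1/2}$ is the cost of fixing the time scale through $E(h_i)=\iota$. Neither exponent is affected by the rank or the size of the amplitude variation.

It remains to say which curves are regular.

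**Theorem 3.** *Let $\Phi$ satisfy Assumption 1 with strict inequalities. Add to each of its components a polynomial of degree at most $r$, with coefficients small enough that the result lies in $\mathcal F$. For Lebesgue almost all coefficients and almost all $\xi$, the curve $x$ with scores $\xi$ in the perturbed model is nondegenerate, and the following hold.*

*(a) If $N(x)>r$, then $x$ is regular.*

*(b) If $N(x)<r$ and $h$ satisfies the inequalities defining $\mathcal W$ strictly, there is a continuum of pairs $(\tilde x,\tilde h)\in A\times\mathcal W$, with distinct $\tilde h$, such that $\tilde x\circ\tilde h^{-1}=x\circ h^{-1}$. No estimator is consistent at two of these pairs, even if the model is known.*

The dimension count behind (a) is of the kind used in embedding theorems (Sauer et al., 1991; Barański et al., 2020). The borderline case $N(x)=r$ is governed by (R1) and (R2).

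## 3. EXAMPLES AND LIMITATIONS

Let $\mu$ be nondegenerate with more than $r$ landmarks, and let the amplitude variation be small but fixed. Then most curves also have more than $r$ landmarks. For almost every such model, in the sense of Theorem 3, most warping functions are recovered at the rate $\gamma$.

At the other extreme, let $\mu(t)=t$, let $V$ consist of the cubic polynomials, and let the scores be Gaussian. A curve with positive derivative shares its two landmark values with a two-parameter family of increasing cubics, so its warping function cannot be recovered. Such curves may form an arbitrarily large fraction of the population. Theorem 1 still applies to the mean and covariance.

The second example also shows a limitation. The curves that determine the model may be rare, and the constants, which come from compactness arguments, may then be very large. The results are asymptotic and require bounds on the smoothness. We give no algorithm for minimizing (3) and no numerical study, and we do not claim that the term in $m$ in Theorem 1 is optimal. Amplitude variation of infinite rank is covered only through Corollary 1(b).

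## APPENDIX

### Auxiliary results and proofs

We use the following facts without further comment. By compactness of $\mathcal F$, the norms $|a|$, $\|\sum a_l\phi_l\|$ and $\|\sum a_l\phi_l\|_\beta$ are uniformly equivalent. Almost every curve in $A$ is nondegenerate. Indeed, the pairs $(\xi,t)$ at which $\Phi(\xi)'(t)=0$ form a manifold of dimension $r$, and Sard's theorem applies to its projection on $\xi$; the endpoint conditions exclude two hyperplanes.

Let $x$ be nondegenerate. Two warping functions with $x\circ e=x\circ\tilde e$ coincide. If $f$ is continuous and $d(f,x)=0$, then $f$ passes successively through the landmark values of $x$ and is monotone in between. To see this, take limits of the images of the landmarks along a minimizing sequence of homeomorphisms.

For $0\le j<r$, let $\psi_j\in V$ have the same derivatives of orders $0,\dots,r-1$ at zero as $t^j$.

**Lemma A1.** *Let the differences $c_{j+1}-c_j$, $0\le j<q$, be nonzero, alternate in sign and increase strictly in absolute value. Let the continuous functions $f$ and $\tilde f$ start at $c_0$ and move monotonically from each $c_j$ to the next. Then $f-\tilde f$ has at least $q$ distinct zeros before either function reaches $c_q$.*

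*Proof.* Let $\tau_j$ and $\tilde\tau_j$ be the first passage times to $c_j$, and put $u_j=\min(\tau_j,\tilde\tau_j)$. Up to time $\tau_{j+1}$ the function $f$ stays between $c_j$ and $c_{j+1}$, and similarly for $\tilde f$. We find a zero in each $[u_j,u_{j+1})$.

By symmetry, suppose that $c_j>c_{j+1}$ and $\tau_j\le\tilde\tau_j$, so that $f-\tilde f\ge0$ at $\tau_j=u_j$. If $\tilde\tau_j<\tau_{j+1}$, then $f-\tilde f\le0$ at $\tilde\tau_j<u_{j+1}$. Otherwise $u_{j+1}=\tau_{j+1}<\tilde\tau_{j+1}$, and $f-\tilde f<0$ at $u_{j+1}$. □

**Lemma A2.** *For any $\Phi,\tilde\Phi\in\mathcal F$ there is a nonempty open set $O\subset A$ of regular curves such that, for each $x\in O$, at most one $f\in\tilde A$ has $d(f,x)=0$. If $\tilde\Phi$ satisfies Assumption 1 with a smaller rank, $O$ can be chosen so that there is no such $f$.*

*Proof.* For $r=1$ a curve is determined by its value at zero, so let $r\ge2$. Define $P(t)=\sum_{j=1}^{r-1}p_jt^j$ by $P'(t)=\prod_{j=1}^{r-2}(t-K^j)$. Put $k_0=0$ and $k_j=K^j$ for $1\le j<r$. As $K\to\infty$, the difference $|P(k_{j+1})-P(k_j)|$ has the exact order of $K$ raised to the power $(j+1)^2+\sum_{l=j+1}^{r-2}l$, which increases with $j$. Fix $K$ so large that the values $P(k_j)$ are as in Lemma A1, with $q=r-1$.

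Let $x_0\in A$ have vanishing derivatives of orders $0,\dots,r-1$ at zero, and put

$$x_\varepsilon=x_0+\sum_{j=1}^{r-1}p_j\varepsilon^{r-2-j}\psi_j .$$

Let $O_\varepsilon$ consist of the nondegenerate $x\in A$ with $\|x-x_\varepsilon\|_2<\varepsilon^r$. We show that $O_\varepsilon$ has the required properties for small $\varepsilon$. Consider any sequence of $x\in O_\varepsilon$ with $\varepsilon\to0$, passing to subsequences as needed.

Taylor's formula gives $\varepsilon^{2-r}x(\varepsilon t)\to P(t)$, with two derivatives, on bounded intervals. Also $\varepsilon x\to v=p_{r-1}\psi_{r-1}$, which is positive immediately to the right of zero. Hence $x$ has $r-2$ critical points in $(0,\varepsilon k_{r-1})$. Its values at zero, at these points and at $\varepsilon k_{r-1}$ form levels $c_0,\dots,c_{r-1}$ as in Lemma A1, and $\varepsilon c_j\to0$.

Suppose that $f\in\tilde A$ and $d(f,x)=0$. Then $\varepsilon f$ is bounded, and converges in $\|\cdot\|_{\beta-1}$ to some $f^*\in\tilde V$ with $d(f^*,v)=0$. In particular $f^*\ne0$. The time $\tau$ at which $f$ first reaches $c_{r-1}$ tends to zero. Otherwise $f^*$ would vanish on an interval starting at zero, which the determinant condition forbids.

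Since $f'$ has $r-2$ zeros in $(0,\tau)$, Rolle's theorem shows that the derivatives of $f^*$ of orders $0,\dots,r-2$ vanish at zero. If $\tilde\Phi$ has rank below $r$, this forces $f^*=0$ and proves the last assertion. If it has rank $r$, then $f^*=a\tilde\psi_{r-1}$. Here $a>0$, because $d(f^*,v)=0$ excludes that $f^*$ leaves zero downwards while $v$ leaves it upwards.

Suppose that there are two distinct such curves, $f$ and $\tilde f$. By Lemma A1, $f-\tilde f$ has $r-1$ distinct zeros tending to zero. By Rolle's theorem, $(f-\tilde f)/\|f-\tilde f\|\to a'\tilde\psi_{r-1}$ with $a'\ne0$. After exchanging the curves if necessary, $a'>0$. They have the same maximum, so $f-\tilde f\le0$ at a maximizer of $\tilde f$. But these maximizers converge to a maximizer of $\tilde\psi_{r-1}$, at which $\tilde\psi_{r-1}>0$. This is a contradiction. Taking $\tilde\Phi=\Phi$ gives (R1).

Finally, let an element of $V$ of unit norm vanish at all landmarks of $x$. It has $r-1$ zeros tending to zero, so it converges to a nonzero multiple of $v$. It also vanishes at a maximizer of $x$, so its limit vanishes at a maximizer of $v$. This contradiction gives (R2). □

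**Lemma A3.** *Let $\Phi_n\to\Phi$ in $\mathcal F$, let $x$ be regular for $\Phi$, and let $X_n\in A_n$ converge to $x$. Let $e_n=h_n^{-1}\circ\tilde h_n$ with $h_n,\tilde h_n\in\mathcal W$. Let $u_n=v_n+q_n$ with $v_n\in V_n$ and $\|q_n\|_1\to0$, and suppose that $\|X_n\circ e_n-X_n-u_n\|\le\rho_n\to0$. Then $e_n\to\iota$ and $v_n\to0$. For large $n$ and every landmark $s$ of $x$,*

$$|u_n(s)|\le\rho_n+o(1)\|u_n\|_1,\qquad\|u_n\|_1\le C(\rho_n+\|q_n\|_1),$$

*where $C$ depends only on $(\Phi,x)$. Moreover, $X_n$ is regular for $\Phi_n$ when $n$ is large.*

*Proof.* The $v_n$ are bounded, and any limit point $(e,v)$ satisfies $x\circ e=x+v\in A$. By (R1), $v=0$ and $e=\iota$.

Let $s$ be an interior maximum of $x$, and let $s_n\to s$ be the nearby maximum of $X_n$. The function $X_n\circ e_n-X_n$ is nonpositive at $s_n$ and nonnegative at $e_n^{-1}(s_n)$. It thus vanishes at a point tending to $s$, and $|u_n|\le\rho_n$ at that point. Minima are treated likewise, and at the endpoints the function vanishes. This gives the first bound. By (R2), for large $n$,

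$$\|v\|_1\le C\max_j|v(s_j)|\qquad(v\in V_n).\tag{A1}$$

Applying this to $v_n$ and absorbing the term $o(1)\|u_n\|_1$ gives the second bound.

Nondegeneracy and (R2) are clearly open conditions. Suppose that $X_n\ne X_n^*\in A_n$ and $d(X_n,X_n^*)=0$ along a subsequence. Then $X_n^*\to x$ by (R1). The two curves have the same landmark values, so their difference vanishes at a point tending to each $s_j$. This contradicts (A1). □

**Lemma A4.** *For each $\tau\in(0,1]$ there is a $c>0$ such that, for all $\Phi\in\mathcal F$, all probability measures $\pi$ on $\mathcal W$, all $v\in V$ and all $B\in V\otimes V$,*

$$\Big\|\int v\circ h^{-1}d\pi\Big\|_{L^2[0,\tau]}\ge c\|v\|,\qquad\Big\|\int B\circ h^{-1}d\pi\Big\|_{L^2([0,\tau]^2)}\ge c\|B\|.$$

*Proof.* By compactness of $\mathcal F$ and of the set of measures $\pi$, it suffices to show that the integrals do not vanish identically when $v\ne0$ and $B\ne0$. Write $B=\sum b_{jl}\psi_j\otimes\psi_l$, and let $(j,l)$ be lexicographically first with $b_{jl}\ne0$. Evaluate the integral at $(s,t)$, divide by $s^jt^l$, and let first $s$ and then $t$ tend to zero. The limit is $b_{jl}\int h'(0)^{-j-l}d\pi\ne0$. The argument for $v$ is the same. □

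The next lemma is the main step. It is deterministic.

**Lemma A5.** *Consider a sequence, with $n\to\infty$, of nonrandom $\Phi\in\mathcal F$, $\xi_i\in\mathbb R^r$, $h_i\in\mathcal W$, continuous $\hat Y_i$ and $(\hat\Phi,\hat h_1,\dots,\hat h_n)\in\mathcal F\times\mathcal W^n$. Suppose that the fraction of the $\xi_i$ in any fixed ball has a positive lower limit. Suppose also that*

$$Q(\hat\Phi,\hat h_1,\dots,\hat h_n),\qquad Q(\Phi,h_1,\dots,h_n),\qquad\Big(\frac1n\sum_i\|\hat Y_i-Y_i\|\Big)^{1-1/\beta}$$

*are all at most $\Delta$, where $0<\Delta\to0$. Then $\ell(\hat\Phi,\Phi)=O(\Delta)$.*

*Proof.* It suffices to find, within any subsequence, a further one along which the bound holds. We may therefore assume that $\Phi\to\Phi^*$ and $\hat\Phi\to\tilde\Phi$. Let $O\subset A^*$ be given by Lemma A2 for this pair.

Let $\tilde X_i\in\hat A$ be nearest to $\hat Y_i\circ\hat h_i$, and put

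$$e_i=h_i^{-1}\circ\hat h_i,\qquad\rho_i=\|\hat Y_i-Y_i\|+\|\hat Y_i\circ\hat h_i-\tilde X_i\|,\qquad\Delta_0=\Delta^{\beta/(\beta-1)}.$$

Then $\|X_i\circ e_i-\tilde X_i\|\le\rho_i$ and $n^{-1}\sum\rho_i\le2\Delta_0$.

*Step 1: localization.* Fix $x\in O$ and $\varepsilon>0$. For large $n$ we construct probability weights $\pi_i$, supported on indices with $\|X_i-x\|\le\varepsilon$ and $\rho_i\le\varepsilon$, such that

$$\sum_i\pi_i\rho_i=O(\Delta_0),\qquad\Big|\sum_i\pi_i\{\Psi(\hat h_i,\hat\Phi)-\Psi(h_i,\Phi)\}\Big|_*=O(\Delta).\tag{A2}$$

By (R1) and compactness there is a positive $\varrho<\min(\varepsilon,1/4)$ such that, for large $n$, every $X\in A$ with $d(X,x)\le6\varrho$ has $\|X-x\|\le\varepsilon$. Let $\mathcal I$ be the set of indices with $\|X_i-x\|\le\varrho/2$ and $\rho_i\le\varrho/2$. It has at least $cn$ elements, for some $c>0$.

By (3) there are $k\in\mathcal I$ and $D\in[3\varrho,4\varrho]$ for which the norms in the integrands of the two criteria add up to at most $2\Delta/(c\varrho)$. For $i\in\mathcal I$ we have $d(\hat Y_i,\hat Y_k)\le2\varrho$, so $\omega_{ik}(D)\ge\varrho$.

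Take $\pi_i$ proportional to $\omega_{ik}(D)1(\rho_i\le\varrho)$. Then $\pi_i=O(1/n)$, and $\pi_i>0$ implies $d(X_i,x)\le6\varrho$. The indicator removes a fraction $O(\Delta_0)$ of the indices. The differences in (A2) are bounded, because the sample moments cancel. This proves (A2).

From now on, $i$ and $j$ range over the support of $\pi$. Constants $C$ do not depend on $\varepsilon$, whereas those implied by $O(\cdot)$ may. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly over the support, when $n\to\infty$ and then $\varepsilon\to0$.

*Step 2: consistency.* Any limit point $e$ of the $e_i$ in this double limit is a homeomorphism with $x\circ e\in\tilde A$. By Lemma A2 there is only one, so $\|e_i-e\|=o(1)$.

Suppose that $e(s)\ne s$ for some $s$. For small $\varepsilon$ and large $n$, the differences $\hat h_i(s)-h_i(s)=h_i\{e_i(s)\}-h_i(s)$ then have a common sign and are bounded away from zero. This contradicts (A2). Hence $e=\iota$ and $x\in\tilde A$. As $O$ is open in $A^*$ and the dimensions agree, $\tilde A=A^*$.

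*Step 3: the rate for the space.* For each $t$, the curves in $A^*$ with a critical point at $t$ form a hyperplane. We can thus choose two curves in $O$ with no common critical point. Choose $z_1,\dots,z_r$, not critical for either curve, such that evaluation at these points is injective on $V^*$.

Remove from $[0,1]$ small open intervals around the critical points of the first curve to obtain $I_1$, and likewise $I_2$ from the second. We may suppose that $I_1\cup I_2=[0,1]$ and that both sets contain all $z_l$. For each of the two sets, choose $r+1$ affinely independent curves in $O$ whose derivatives do not vanish on it.

For $f\in A$ and large $n$, let $f+Tf$ be the element of $\hat A$ that agrees with $f$ at the $z_l$. The map $T$ is affine, and every element of $\hat A$ has this form. By Step 2,

$$\theta=\|T\mu\|_1+\sum_l\|T(\mu+\phi_l)\|_1\to0 .$$

Let $x$ be one of the $2(r+1)$ chosen curves and $I$ its set. Let $x_n\in A$ have the same scores as $x$. We claim that

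$$\|Tx_n\|_{1,I}\le O(\Delta)+o(1)\theta,\tag{A3}$$

where the second subscript indicates restriction to $I$. By affine independence, $\theta$ is at most $C$ times the sum of these $2(r+1)$ norms. Fixing a small $\varepsilon$, the claim therefore gives $\theta=O(\Delta)$.

To prove (A3), use the weights of Step 1 for $x$. Write

$$u_i=\tilde X_i-X_i=v_i+T(X_i+v_i),\qquad v_i\in V .$$

The curve $X_i+v_i$ agrees with $\tilde X_i$ at the $z_l$, so it is bounded, and the last term has norm at most $C\theta$. Lemma A3, applied along arbitrary sequences in the double limit, gives $\|v_i\|=o(1)$ and

$$\|u_i\|_1\le C(\rho_i+\theta),\qquad|u_i(s)|\le C\rho_i+o(1)\theta$$

at the landmarks $s$ of $x$. It follows that $\|T(X_i+v_i)-Tx_n\|_1=o(1)\theta$. Applying (A1) to $v_i-v_j$ now yields

$$\|u_i-u_j\|_1\le C(\rho_i+\rho_j)+o(1)\theta.\tag{A4}$$

Take $j$ with the smallest $\rho_j$, so that $\rho_j=O(\Delta_0)$.

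Let $J$ be a component of $I$. On a slightly larger subinterval of $[0,1]$, which contains $e_i(J)$, the curve $X_i$ is invertible. Put $H_i=h_i\circ X_i^{-1}$ on the image of that interval, and extend it linearly to the real line. Then $H_i'$ has Lipschitz constant at most $C$, has the sign of $x'$ on $J$, and satisfies $1/C\le|H_i'|\le C$. On $J$ we have $h_i=H_i\circ X_i$ and $\hat h_i=H_i\circ X_i\circ e_i$, so

$$|\hat h_i-h_i-a_iu_i|\le C\rho_i,\qquad a_i=\int_0^1H_i'(X_i+yu_i)\,dy.\tag{A5}$$

The $a_i$ have a common sign, with $|a_i|\ge1/C$ and $\|a_i\|_{1,J}\le C$. The same holds for $\bar a=\sum\pi_ia_i$. Averaging (A5) gives, uniformly on $J$,

$$\bar a\,u_j=\sum_i\pi_i(\hat h_i-h_i)-\sum_i\pi_ia_i(u_i-u_j)+O(\Delta_0).$$

The $H^2$ norm dominates $\|\cdot\|_1$. By (A2) and (A4), therefore, $u_j=f_1+f_0$ on $J$, where

$$\|f_1\|_{1,J}\le O(\Delta)+o(1)\theta,\qquad\sup_J|f_0|=O(\Delta_0).$$

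We also have $\|u_j\|_\beta\le C$. Approximate $u_j'$ by a one-sided difference formula with step $b$ that is exact for polynomials of degree $\beta-1$. Its coefficients sum to zero, so on $J$

$$|u_j'|\le C\big(\|f_1\|_{1,J}+b^{-1}\sup_J|f_0|+b^{\beta-1}\big).$$

With $b=\Delta^{1/(\beta-1)}$ we obtain $\|u_j\|_{1,I}\le O(\Delta)+o(1)\theta$. Since $v_j=u_j$ at the points $z_l\in I$, the same bound holds for $\|v_j\|_1$. It then holds on $I$ for $T(X_j+v_j)=u_j-v_j$, and hence for $Tx_n$. This proves (A3).

*Step 4: mean and covariance.* Keep $\varepsilon$ and one of the chosen curves fixed, and let $[0,\tau]$ be the first component of its set $I$. By (A5), $|\hat h_i-h_i|\le C(\rho_i+\theta)$ there. Hence $|\hat h_i^{-1}-h_i^{-1}|\le C(\rho_i+\theta)$ on $[0,\tau/L]$. The last two components of (A2) give

$$\sum_i\pi_i(\hat\mu-\mu)\circ h_i^{-1}=O(\Delta),\qquad\sum_i\pi_i(\hat S-S)\circ h_i^{-1}=O(\Delta)$$

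in the $L^2$ norms of that interval and of its square.

By Step 3, $\hat\mu=\mu+v+O(\Delta)$ and $\hat\phi=U\phi+O(\Delta)$ in $\|\cdot\|_1$, for some $v\in V$ and a bounded matrix $U$. Lemma A4 gives $v=O(\Delta)$. Consequently $\hat S-S$ differs by $O(\Delta)$ from the element of $V\otimes V$ whose coefficient matrix is $U^{\mathrm T}U$ minus the identity. By Lemma A4 again, this matrix is $O(\Delta)$. The polar decomposition puts $U$ within $O(\Delta)$ of an orthogonal matrix. □

*Proof of Theorem 1.* Put $\kappa=n^{-1/2}+\eta^{1-1/\beta}$. We first show that $E\{Q(\Phi,h_1,\dots,h_n)\}\le C\kappa$ at the true values. For the first term of (3), this follows from (2) and Jensen's inequality.

In the second term, replace the sample moments in $\Psi$ by $E(Y_1)$ and $E(Y_1\otimes Y_1)$. By (2) and the fourth moment bound, the expected error is at most $C(n^{-1/2}+\eta)$. The resulting vectors are bounded, and they have mean zero by Assumptions 2 and 3.

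Next replace $d(\hat Y_i,\hat Y_k)$ in the weights by $d(X_i,X_k)$, at an expected cost of at most $C\eta$. Given all the scores, each inner sum is now a weighted average of independent, bounded and centred vectors in a Hilbert space. Its expected norm is at most $Cn^{-1/2}$, as required.

Suppose that the bound on $\ell$ fails. Then there is a sequence of models and sample sizes, with $M\to\infty$, along which $\operatorname{pr}(\ell>M\kappa)$ is bounded away from zero. We may decrease $M$ so that $M\kappa\to0$. Put $\Delta=M^{1/2}\kappa$. By Markov's inequality and the definition of the estimator, the three bounds in Lemma A5 hold with probability tending to one.

Enumerate the balls with rational centres and radii. With probability tending to one, each ball $B$ in a slowly growing initial segment of this list contains a fraction at least $\frac12\int_Bp_0$ of the scores. For each model far enough in the sequence, choose an outcome in the intersection of these events and $\{\ell>M\kappa\}$. These outcomes contradict Lemma A5. Finally, $\|\hat G-G\|\le C\ell$. □

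*Proof of Corollary 1.* At the true rank, the minimum of (3) is $O_p(\kappa)$, and so lies below $\kappa^{1/2}$ with probability tending to one. Suppose that this also happens at a smaller rank, with probability not tending to zero. Choose outcomes as above, with $\Delta=\kappa^{1/2}$. Step 1 of Lemma A5 and the first sentence of Step 2 produce a curve $x\circ e\in\tilde A$ with $x\in O$. This contradicts the last assertion of Lemma A2, and proves (a).

For (b), the proof of Theorem 1 uses the fitted curves only through (2). The smoother is bounded in the supremum norm, so (2) holds with $\eta+\delta$ when $Y_i$ denotes the finite-rank part. □

For a function $f$ under consideration, let $\chi(t)$ be the distance from $t$ to the set of its interior landmarks, with $\chi\equiv1$ if there are none.

**Lemma A6.** *Let $f$ be continuously differentiable, with landmarks $s_j$ at least $c$ apart. Suppose that $f'$ changes sign at the interior landmarks and that $c\chi\le|f'|\le\chi/c$. Let $\tilde f=f+u$ be nondegenerate with equally many landmarks $\tilde s_j$. Suppose that*

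$$\|u\|\le\lambda,\qquad|\tilde s_j-s_j|\le\lambda,\qquad|u(t)-u(s_j)|\le\lambda|t-s_j|$$

*for all $t$ and all interior $s_j$. Then $\|\Lambda_f^{-1}\circ\Lambda_{\tilde f}-\iota\|\le C\lambda$, where $C$ depends only on $c$.*

*Proof.* We may assume that $\lambda$ is small. Corresponding landmark values differ by $O(\lambda)$. For an interior landmark,

$$\tilde f(t)-\tilde f(\tilde s_j)=f(t)-f(s_j)+O(\lambda|t-s_j|+\lambda^2).$$

It follows that $|\Lambda_{\tilde f}(t)-\Lambda_f(t)|\le C\lambda\{\chi(t)+\lambda\}$. This is immediate when $\chi(t)\ge c/2$. Near $s_j$, use the display to compare $\Lambda_{\tilde f}-j$ with $\Lambda_f-j$, noting that both are $O(\lambda^2)$ between $s_j$ and $\tilde s_j$.

Since $\Lambda_f'\ge\chi/C$, we also have $|\Lambda_f(t')-\Lambda_f(t)|\ge|t'-t|\{\chi(t)+|t'-t|\}/C$. Now take $t'=\Lambda_f^{-1}\{\Lambda_{\tilde f}(t)\}$. □

*Proof of Theorem 2.* Openness is part of Lemma A3. For (a), it suffices to consider sequences along which $(\Phi,\xi_0)$ converges in $\mathcal K$. Then $X_0$ and $Y_0$ satisfy the conditions on $f$ in Lemma A6 with a fixed $c$.

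The space $\hat A$ contains a curve within $C\ell$ of $X_0$. Hence

$$\|X_0\circ h_0^{-1}\circ\tilde h-\tilde X\|\le2\|\hat Y_0-Y_0\|+C\ell=O_p(\gamma).$$

In particular $\tilde X$ is bounded in probability, so it is within $O_p(\gamma)$ of $A$ in $\|\cdot\|_1$. Lemma A3 gives $\|\tilde X-X_0\|_1=O_p(\gamma)$. Higher derivatives are bounded, so $\|\tilde X-X_0\|_2=o_p(1)$. With probability tending to one, Lemma A6 therefore applies to $X_0$ and $\tilde X$ with $\lambda=O_p(\gamma)$.

We next verify its conditions for $Y_0$ and $u=\check Y_0-Y_0$. Put $b=m^{-1/(2\alpha+3)}$ and write $\check Y_0(t)=\sum_jW_j(t)y_{0j}$. The weights reproduce polynomials of degree $\alpha$, vanish when $|t-j/m|>b$, and satisfy $|W_j^{(\nu)}|\le C/(mb^{\nu+1})$ for $\nu\le3$. For $\nu=0$ this is Lemma 1.3 of Tsybakov (2009), and the other cases follow by differentiating the formula for the weights.

Extend $X_0$ beyond $[0,1]$ by its Taylor polynomials of degree $\beta-1$. Let $g_t$ be the Taylor polynomial of degree $\alpha-1$ of $g=h_0^{-1}$ at $t$. Let $p_t$ be the Taylor polynomial of degree $\alpha$ of $X_0\circ g_t$ at $t$. Within distance $Cb$ of $g(t)$ we have $|X_0'|\le C\{\chi(t)+b\}$, where $\chi$ refers to $Y_0$. Thus

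$$|Y_0-p_t|\le Cb^\alpha\{\chi(t)+b\}\quad\text{on }[t-b,t+b]\cap[0,1].$$

Moreover $p_t(t)=Y_0(t)$, $p_t'(t)=Y_0'(t)$ and $p_t''(t)=X_0''\{g(t)\}g'(t)^2+O\{\chi(t)\}$.

The $\nu$th derivative of $\sum_jW_j\epsilon_{0j}$ has variance at most $C/(mb^{2\nu+1})=Cb^{2(\alpha+1-\nu)}$. For $\nu\le2$, Sobolev's inequality gives the same bound for its expected squared supremum over an interval of length $b$. Divide by $(\chi+b)^2$ and sum over a partition into such intervals, using $\sum j^{-2}<\infty$. We obtain $M=O_p(1)$ such that, for all $t$,

$$|\check Y_0^{(\nu)}(t)-p_t^{(\nu)}(t)|\le Mb^{\alpha-\nu}\{\chi(t)+b\}\qquad(\nu=0,1,2).$$

With probability tending to one, $\check Y_0'$ has the sign of $Y_0'$ where $\chi\ge b$, and $\check Y_0''$ does not vanish where $\chi\le b$. So $\check Y_0$ is nondegenerate, with exactly one critical point within $b$ of each interior landmark. At this point $c\chi\le|u'|\le2Mb^\alpha$.

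The bound $|u(t)-u(s_j)|\le CMb^\alpha|t-s_j|$ follows from the case $\nu=1$ if $|t-s_j|\le b$, and from the case $\nu=0$ otherwise. Lemma A6 thus applies with $\lambda=O_p(b^\alpha)$. A homeomorphism and its inverse are equally far from $\iota$, so (a) follows from

$$\hat h_0=(\Lambda_{\check Y_0}^{-1}\circ\Lambda_{Y_0})\circ h_0\circ(\Lambda_{X_0}^{-1}\circ\Lambda_{\tilde X}).$$

For (b) we use the two-point method (Tsybakov, 2009, Theorem 2.2). It suffices to give, for each term of $\gamma$, two hypotheses that are separated by that order and have bounded Kullback–Leibler divergence. Let $(\Phi,\xi)$ be the pair in the statement, and put $x=\Phi(\xi)$.

First let $s$ be an interior landmark of $x$, and let $\varphi$ be smooth and compactly supported with $\varphi(0)=1$. Keep everything else fixed, and compare $h_0=\iota$ with

$$h_0^{-1}(t)=t+c_1b^\alpha\varphi\{(t-s)/b\}.$$

For small $c_1$ this defines an element of $\mathcal W$. Since $x'(s)=0$, the curves $Y_0$ differ by $O(b^{\alpha+1})$, and only at $O(mb)$ design points. The divergence is $O(mb^{2\alpha+3})=O(1)$, and the separation has order $b^\alpha$.

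Next put $\zeta(t)=c_1t(1-t)$ and $\vartheta=\iota+n^{-1/2}\zeta$. The first hypothesis has amplitude model $\Phi$, warping functions $\iota\pm\zeta$ with equal probabilities, and $h_0=\iota$. The second has amplitude model $\Phi\circ\vartheta^{-1}$, warping functions $(\iota\pm\zeta)\circ\vartheta^{-1}$ with probabilities $(1\pm n^{-1/2})/2$, and $h_0=\vartheta^{-1}$. The score distribution and $\xi_0=\xi$ are common to both.

For small $c_1$ and large $n$, both hypotheses are admissible, including the average identity condition. The observed curves are the same functions of the scores and signs under both, and only the probabilities of the $n$ signs differ. The divergence is $O(1)$, and the separation has order $n^{-1/2}$. □

*Proof of Theorem 3.* Let $P_0,\dots,P_r$ be the added polynomials, and let $\phi_l$ denote the unperturbed basis. Almost every curve of each perturbed model is nondegenerate. We show that, for almost all polynomials and scores, the matrix $\{(\phi_l+P_l)(s_j)\}$ has rank $\min(N,r)$, and that (R1) holds if $N>r$.

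The exceptional set is a Borel set. By Fubini's theorem and a linear change of variables, we may fix $\xi$ and $P_0+\sum\xi_lP_l$. This fixes $x$, which we may take to be nondegenerate. It remains to show that the exceptional $(P_1,\dots,P_r)$ form a null set in $\mathbb R^{r(r+1)}$.

The values of each $P_l$ at any $r+1$ points can be chosen freely. A maximal minor of the matrix is thus a nonzero polynomial in the coefficients, which settles the rank.

Let $N>r$. Consider the pairs $(a,p)$, with $a\in\mathbb R^r$ and $p$ a polynomial of degree at most $r$, for which $f=x+\sum a_l\phi_l+p$ has $d(f,x)=0$. For each such pair there are $N$ disjoint closed intervals with rational endpoints such that the maximum or minimum of $f$ on the $j$th, according to the type of $s_j$, is $x(s_j)$. The first and last intervals are $\{0\}$ and $\{1\}$.

Two functions $f$ that admit the same intervals agree somewhere in each of them. As $N\ge r+1$, Lagrange interpolation gives $\|p-\tilde p\|\le C|a-\tilde a|$ for the corresponding pairs. The pairs therefore lie on countably many Lipschitz graphs $p=p(a)$.

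If (R1) fails, then $\sum a_lP_l=p(a)$ for one of these graphs and some $a\ne0$. If $a_l\ne0$, this expresses $P_l$ as a locally Lipschitz function of $a$ and the other polynomials. The exceptional set thus has Hausdorff dimension at most $r+(r-1)(r+1)<r(r+1)$, which proves (a).

Let $N<r$. The map from scores to landmark values is continuously differentiable near $\xi$, and its derivative is the matrix above. By the implicit function theorem, the curves $\tilde x\in A$ near $x$ with the same landmark values form a manifold of dimension $r-N$. For each of them, $\tilde x=x\circ e$ with $e=\Lambda_x^{-1}\circ\Lambda_{\tilde x}$.

We check that $\|e-\iota\|_\alpha\to0$ as $\tilde x\to x$. Away from critical points this follows from the inverse function theorem. Near a critical point $s$ we have $|x(t)-x(s)|=q_x(t)^2$, where

$$q_x(t)=(t-s)\Big|\int_0^1(1-y)\,x''\{s+y(t-s)\}\,dy\Big|^{1/2}.$$

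Since $\beta-1\ge\alpha+2$, this is a local diffeomorphism that depends continuously on $x$, together with its first $\alpha$ derivatives. Near $s$ we have $e=q_x^{-1}\circ q_{\tilde x}$, and the convergence follows.

Hence $\tilde h=h\circ e$ lies in $\mathcal W$ for $\tilde x$ near $x$, and $\tilde x\circ\tilde h^{-1}=x\circ h^{-1}$. Distinct $\tilde x$ give distinct $\tilde h$ and identically distributed data, which proves (b). □
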